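# Universality at Bounded Weight Norm in Large-Scale Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay is used in the mean-field theory of Transformers to keep the network under control as its depth and width grow. We ask what a bound on the penalty says about the function that the network computes, in the model of Gao et al. (2024). The answer depends on which of their attention heads is used.

For ReLU and linear attention there is a critical norm. Networks of squared norm at most $A$ are uniformly Lipschitz near an input $H$ if $A\|H\|^2<2$. They are universal approximators near $H$ if $A\|H\|^2>2$, under a sign condition in the ReLU case. One fixed ball is universal on all inputs, and in-context least squares needs as large a norm as any other target.

For softmax attention with separate query, key, value and output matrices, the penalty controls only the amplitude of the output. With normalization layers and two special tokens, the least squared norm needed for a target $y$ is exactly $4\|y\|_\infty$. We also give the exact formula without normalization. In both cases the optimal predictor is the clipped target, whether the labels are structured or random.

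## 1 Introduction

Large Transformers have enough parameters to fit random labels, so their capacity is usually measured by the norm of their weights. For residual networks with feed-forward blocks this works at every depth: a norm constraint gives a class of regular functions, with generalization bounds that do not depend on the number of layers [11, 12].

Recent work studies Transformers as the depth $L$ and the number of heads $M$ tend to infinity [1, 2, 3]. Gao et al. [1] train with weight decay, which bounds the mean squared norm of the parameters along gradient flow, and their estimates rest on that bound. They introduce the attention head with four matrices, merge these into two, and allow either softmax or ReLU as the activation. For the merged softmax head, their estimates show that every norm ball is uniformly Lipschitz [1, Lemmas C.4 and C.6, Appendix G].

This leaves a natural question. *What does weight decay control when one of the other heads is used?* Both are in common use: the four-matrix head is the standard one in practice, and ReLU and linear attention underlie much of the theory of in-context learning [4].

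### 1.1 Our contribution

We answer the question with two theorems.

i. **A critical norm for ReLU and linear attention (Theorem 3.1).** Near an input $H$, the ball of squared norm $A$ changes from uniformly Lipschitz to universal at $A=2/\|H\|^2$. If $P$ is the matrix of positional encodings, every ball with $A>2/\|P\|^2$ is universal on all inputs. This constant is optimal.

ii. **The exact penalty for factored softmax attention (Theorem 4.1).** The norm needed to approximate a target is bounded above and below by functions of its supremum norm. When the input contains two opposite special tokens of maximal length, the bounds coincide.

We highlight three consequences.

i. The norm needed for universal approximation stays bounded as the accuracy, the sample size or the roughness of the target grows. So these heads admit no uniform generalization bound in terms of the norm alone.

ii. For ReLU and linear attention, the optimal regularized risk is at most $\lambda/\|P\|^2$ for every target. In-context linear regression attains this value asymptotically (Corollary 3.1).

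iii. For factored softmax attention with special tokens, we solve the regularized problem for every $\lambda$. With normalization layers, labels $\pm1$ and $\lambda<1/2$, the optimal prediction is $1-2\lambda$ times the label, for every labeling (Corollary 4.1).

**Additional related works.** Appendix B discusses earlier results and the ideas that we borrow.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The columns of $Z$ are $Z_i$. The ReLU function $\sigma$ acts entrywise and softmax acts columnwise. For a target, $\|y\|_\infty$ is the essential supremum under the data distribution.

## 2 Transformer model

### 2.1 Data setting

An input consists of $N$ context tokens followed by a query token:
$$
H=\begin{bmatrix}X\\ P\\ 0_{5\times(N+1)}\end{bmatrix}\in\mathbb R^{D\times(N+1)}.
$$
The data block $X$ ranges over a compact set, and the positional block $P$ is fixed. Let $\mathcal X$ be the resulting set of inputs, and $\mu$ a distribution on $\mathcal X$. The coordinate vectors of the five blank rows are $e_0,\dots,e_4$. The read-out is $\mathrm{Read}[Z]=e_0^\top Z_{N+1}$.

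Let $\nu_H=\sum_j\delta_{H_j}$ and $\pi_i(H)=(H_i,\nu_H)$. A target is *symmetric* if it is a Borel function of $\pi_{N+1}(H)$, so that it ignores the order of the context tokens. Every network output is symmetric. If the columns of $P$ are distinct, symmetry is no restriction.

**Relation to in-context learning.** In noiseless in-context linear regression, $w,x_1,\dots,x_{N+1}$ are independent and uniform on the unit ball of $\mathbb R^p$, with $p\le N$. The columns of $X$ are $(x_i,w^\top x_i)$ for $i\le N$, followed by $(x_{N+1},0)$. The target is the least-squares prediction, which equals $w^\top x_{N+1}$ almost surely.

### 2.2 Model

We use the architecture of [1]. Starting from $Z=H$, block $l=1,\dots,L$ performs the two updates
$$
Z\leftarrow Z+\frac1{2LM}\sum_{j=1}^M f(Z,\theta_{l,j}),\qquad
Z\leftarrow Z+\frac1{2LM}\sum_{j=1}^M h(Z,w_{l,j}).
$$
The read-out of the final state is $F_\Theta(H)$. The feed-forward encoder is $h(Z,w)=W_2\sigma(W_1Z)$. The attention encoder is one of
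$$
f(Z,\theta)=VZ\,\sigma_A(Z^\top WZ),\qquad \sigma_A\in\{\sigma,\mathrm{id}\},\tag{2.1}
$$
$$
f(Z,\theta)=W_OW_VZ\,\mathrm{softmax}\big((W_KZ)^\top W_QZ\big).\tag{2.2}
$$
We call (2.1) *ReLU* or *linear* attention, and (2.2) *factored softmax* attention. The vectors $\theta$ and $w$ collect the entries of the displayed matrices. All inner dimensions are arbitrary.

### 2.3 Weight decay

The objective of [1] is
$$
\widehat Q(\Theta)=\frac12\mathbb E_\mu(F_\Theta-y)^2+\frac\lambda2\mathcal N(\Theta),\qquad
\mathcal N(\Theta)=\frac1{LM}\sum_{l,j}\big(|\theta_{l,j}|^2+|w_{l,j}|^2\big).
$$
Let $\mathcal F_A$ be the set of functions $F_\Theta$ with $\mathcal N(\Theta)\le A$, over all $L$ and $M$. The *representation cost* and the optimal value are
$$
\kappa(y)=\inf\{A:\ y\text{ lies in the }L^2(\mu)\text{-closure of }\mathcal F_A\},\qquad
Q^*(\lambda)=\inf_{L,M,\Theta}\widehat Q(\Theta).
$$
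Taking $\mu$ to be an empirical measure covers training on a finite sample.

We call $\mathcal F_A$ *universal* on a compact set $\mathcal K\subset\mathcal X$ if it approximates every continuous symmetric function on $\mathcal K$ uniformly.

## 3 The critical norm of ReLU and linear attention

Throughout this section the head is (2.1).

### 3.1 Assumptions

**Assumption 1 (Positional encoding).** The entries of $P$ are nonnegative, and one row of $P$ consists of ones.

This covers the encodings by ones, zeros and indicators in [1, 4].

### 3.2 Regularity and universality

**Theorem 3.1 (Critical norm).** Under Assumption 1, the following hold.

i. If $Ar_0^2<2$, then on $\{H\in\mathcal X:\|H\|\le r_0\}$ every $F\in\mathcal F_A$ satisfies
$$
|F(H)|\le\frac{r_0}{(1-Ar_0^2/2)^{1/2}},\qquad
|F(H)-F(H')|\le\frac{\|H-H'\|_F}{(1-Ar_0^2/2)^{3/2}}.
$$

ii. Let $H^\circ\in\mathcal X$ and $A\|H^\circ\|^2>2$. For ReLU attention, suppose also that the tokens of $H^\circ$ have positive pairwise inner products. Then $\mathcal F_A$ is universal on a neighborhood of $H^\circ$ in $\mathcal X$.

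iii. If $A>A_*:=2/\|P\|^2$, then $\mathcal F_A$ is universal on $\mathcal X$.

In (ii) and (iii), the approximating networks exist for every $M$ and all large $L$, and satisfy $|\theta_{l,j}|^2+|w_{l,j}|^2\le A$ for each $l,j$.

The neighborhood in (ii) does not depend on the target or on the accuracy. The sign condition holds whenever the data columns have length below one. Part (i) shows that $A_*$ cannot be lowered if $\mathcal X$ contains the input with $X=0$.

**Remark.** For ReLU attention, the theorem also holds without feed-forward layers. If the head is divided by $N+1$, the substitution $Z\mapsto Z/\sqrt{N+1}$ and the same proof give thresholds $N+1$ times as large.

**Remark.** ReLU attention is listed in [1] as satisfying their Assumption 2. It does not, since (2.1) is cubic in $Z$. Theorem 3.1 shows that no other estimate can restore regularity, even when every head has bounded weights.

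**Corollary 3.1 (One norm suffices for every target).** Under Assumption 1, every symmetric $y\in L^2(\mu)$ satisfies
$$
\kappa(y)\le A_*,\qquad Q^*(\lambda)\le\frac{\lambda}{\|P\|^2}\le\frac{\lambda}{N+1}.
$$
Suppose that there is no $r_0>\|P\|$ for which $y$ agrees almost everywhere on $\{\|H\|\le r_0\}$ with a Lipschitz function. Then
$$
\kappa(y)=A_*,\qquad \lim_{\lambda\to0}Q^*(\lambda)/\lambda=1/\|P\|^2.
$$
This is the case for in-context linear regression.

The bound on $Q^*$ applies to a sample of any size with pure noise as labels. The next result shows how quickly capacity grows with depth above the threshold.

**Proposition 3.1 (Capacity at finite depth).** Suppose that Assumption 1 holds, $A>A_*$, and $\mathcal X$ contains every input whose data columns have length at most one. Let $n(L)$ be the largest size of a set of inputs on which networks of depth $L$, arbitrary width and $\mathcal N(\Theta)\le A$ realize all labelings by $\pm1$. There are $c,C>0$ such that, for all large $L$,
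$$
c\,3^L\le\log n(L)\le C\,3^L.
$$

## 4 The representation cost of factored softmax attention

Throughout this section the head is (2.2).

### 4.1 An assumption on the positional encoding

We replace Assumption 1 by the following condition. Let $B$ be the largest length of an input token.

**Assumption 2 (Opposite positions).** There are $\beta>0$ and a unit vector $v$, supported on the positional rows, such that $u=H^\top v$ satisfies
$$
u_{N+1}=\beta,\qquad \min_i u_i=-\beta,\qquad u_i<\beta\quad(i\le N).
$$

The vector $u$ does not depend on the input. A row of ones together with an indicator of the query gives $\beta=1/\sqrt5$.

The case $\beta=B=1$ arises from two special tokens. The query is a fixed class token $v$, the first token is $-v$, and the data tokens are orthogonal to $v$ and have length at most one.

We also consider the *normalized model*. There, the encoders $f$ and $h$ receive each token $z$ as $z/|z|$, with $0$ mapped to $0$. Everything below also holds for the normalization $z/\max(1,|z|)$.

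### 4.2 Representation cost and optimal predictors

For $t\ge0$, define
$$
\varphi(t)=4\min\{|\omega|:\ \omega\in\mathbb C,\ \operatorname{Im}e^{\omega}\ge t\},\tag{4.1}
$$
and let $\varphi(\infty)=\infty$. This is the inverse of $A\mapsto\max_{|\omega|\le A/4}\operatorname{Im}e^\omega$, so it is continuous and, by the maximum principle, strictly increasing. It behaves like $4t$ near zero and like $4\log t$ at infinity.

**Theorem 4.1 (Weight decay measures only amplitude).** Suppose that Assumption 2 holds, and let $y\in L^2(\mu)$ be symmetric.

i. Without normalization,
$$
\varphi(\|y\|_\infty/B)\le\kappa(y)\le\varphi(\|y\|_\infty/\beta).
$$
In particular, $\kappa(y)=\varphi(\|y\|_\infty)$ if $\beta=B=1$.

ii. In the normalized model, if $\beta=1$ and all input tokens have length one, then
$$
\kappa(y)=4\|y\|_\infty.
$$

Merging $W_OW_V$ and $W_K^\top W_Q$ leaves the set of networks unchanged, but it changes what the penalty measures. After merging, a norm ball is uniformly Lipschitz. Before merging, it approximates every symmetric function of small enough amplitude.

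**Corollary 4.1 (The optimum is the clipped target).** Assume either (i) with $\beta=B=1$, or (ii). In the second case, read $\varphi(t)$ as $4t$. For every $\lambda>0$,
$$
Q^*(\lambda)=\min_{t\ge0}J(t),\qquad J(t)=\frac12\mathbb E_\mu(|y|-t)_+^2+\frac\lambda2\varphi(t).
$$
Every minimizing sequence of networks has a subsequence whose outputs converge in $L^2(\mu)$ to $y_t=\max(-t,\min(y,t))$, for a minimizer $t$ of $J$.

In the normalized model, the clipping level solves $\mathbb E_\mu(|y|-t)_+=2\lambda$ when $\mathbb E_\mu|y|>2\lambda$, and is zero otherwise. In both models $Q^*$ depends only on the law of $|y|$. Shuffling the labels of a training set, in the spirit of [25], therefore leaves the optimal value exactly unchanged.

## 5 Proof ideas of main theorems

**Idea for Theorem 3.1.** Spending squared norm $ds$ increases $\|Z\|$ by at most $\frac14\|Z\|^3ds$. The corresponding differential equation blows up at $s=2/\|H\|^2$, and a head aligned with the top singular vector attains this rate. Once one direction is large, it multiplies other signals at almost no cost.

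The difficulty is that nearby inputs blow up at different times. We stop at a fixed large size and continue with a logistic equation. It carries all nearby inputs to the same arbitrarily large gain, at a cost that does not grow with the gain.

**Idea for Theorem 4.1.** The penalty is averaged over $LM$ heads. The effect of one head is quadratic in $(W_O,W_V)$, so it can be kept fixed at a fixed cost as $LM$ grows, while the cost of its query and key matrices tends to zero. Very small signals can then steer the attention pattern, and only the motion of the tokens is paid for. We dominate that motion by one path in the complex plane, measured by $|d\zeta|/|\zeta|$. The shortest paths are logarithmic spirals, which gives (4.1).

**Proof preparation.** Both constructions begin by writing a very small multiple of a prescribed function into a blank row. Lemma C.2 does this at negligible cost.

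## 6 Conclusion

For ReLU and linear attention, weight decay controls regularity up to an explicit critical norm, beyond which the networks are universal. For factored softmax attention it controls only amplitude, and normalization layers do not change this.

These results concern the function classes and the infimum of the objective. We do not show that gradient flow finds our constructions, which use blank rows and high numerical precision. Theorem 4.1 also relies on the mean-field averaging of the penalty. The boundary case $A\|H\|^2=2$, and the local ReLU threshold without the sign condition, remain open.

## A Overview of Appendix

Appendix B discusses related work. Appendix C contains the lemmas shared by the constructions. Appendices D and E prove the results of Sections 3 and 4.

## B Additional related work

**Universality and generalization of Transformers.** Universal approximation and interpolation are known for several architectures [5, 6, 7]. These results do not give one bound on $\mathcal N$ for all targets and accuracies. Norm-based generalization bounds [8, 9, 10] constrain every layer of a normalized softmax network and depend on the depth. They are consistent with our results.

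**Representation costs.** Exact formulas are known for shallow ReLU networks [13, 14] and linear residual networks [15]. Jacot [16] relates a weighted norm of residual networks to circuit size, and Mușat [17] relates the norm of fixed-precision looped networks to program length. In the nonlinear models among these, the cost grows with the complexity of the target. To our knowledge, neither a critical norm for universality nor a formula like Theorem 4.1 has been given for Transformers. That factorization turns weight decay into a nuclear-norm penalty is well known, and is studied for attention in [18].

**Ideas used in the proofs.** Finite-time blow-up of attention dynamics appears in [19], and superlinear residual blocks are studied as a source of instability in [20]. We determine the least norm that causes blow-up and use it for approximation. Computing at a small scale and amplifying afterwards appears in [15], at a logarithmic cost, and in [21], through layer normalization. Clearing work rows by reversing a computation is due to Bennett [22]. Our pooled features are of the type used in [23].

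## C Proof setup

### C.1 Units, moves and steps

For $a,b,c,d\in\mathbb R^D$, a *unit* is a map $g$ of one of the following forms.

| Unit | Column $i$ of $g(Z)$ | Strength |
|---|---|---|
| Neuron | $a\,\sigma(b^\top Z_i)$ | $\lvert a\rvert\lvert b\rvert$ |
| Head of type (2.1) | $a\sum_j(b^\top Z_j)\,\sigma_A\big((c^\top Z_j)(d^\top Z_i)\big)$ | $\lvert a\rvert\lvert b\rvert\lvert c\rvert\lvert d\rvert$ |
| Head of type (2.2) | $a\sum_j(b^\top Z_j)\,\mathrm{softmax}_j\big((c^\top Z_j)(d^\top Z_i)\big)$ | $\lvert a\rvert\lvert b\rvert$ |

A *move* is the time-one flow of $\dot Z=g(Z)$. A *step* is the map $Z\mapsto Z+g(Z)$. If $a$ is orthogonal to the other vectors of the unit, the move and the step coincide, and we call them a *shear*. Replacing $a$ by $-a$ inverts a shear.

### C.2 Useful technical lemmas

**Lemma C.1 (Realization).**

i. For the head (2.1), consider finitely many moves of total strength at most $A/4$, whose composition is defined on a compact set. For every $M$, the composition is a uniform limit on that set, as $L\to\infty$, of networks with $|\theta_{l,j}|^2+|w_{l,j}|^2\le A$ for all $l,j$.

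ii. For the head (2.2), a fixed sequence of $n$ steps of total strength $\gamma$ is realized exactly, for every $M$ and $L\ge n$, with $\mathcal N=4\gamma+O(1/(LM))$.

*Proof.* (i) Give $\lfloor4\gamma L/A\rfloor$ consecutive blocks to a move with unit $g$ and strength $\gamma$. In these blocks, use $M$ copies of the encoder $\frac A{2\gamma}g$ and set the other encoder to zero. By positive homogeneity, the two rank-one matrices can each be given squared norm $A/2$.

Each block is an Euler step of size $A/(4\gamma L)$, so the blocks cover time $1-O(1/L)$. Since $g$ is locally Lipschitz, Euler's method converges uniformly on compact subsets of the open set where the move is defined. At most $L$ blocks are used, and the rest are set to zero.

(ii) Use one block and one nonzero encoder for each step. Rescale so that $|a|=|b|$. For a head, take $W_O=\sqrt{2LM}\,a$, $W_V=\sqrt{2LM}\,b^\top$, $W_K=c^\top$ and $W_Q=d^\top$. Its contribution to $\mathcal N$ is $4|a||b|+(|c|^2+|d|^2)/(LM)$. Neurons are treated in the same way. ∎

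**Lemma C.2 (Computation at a small scale).** Let $\mathcal K\subset\mathcal X$ be compact, and let $\Phi$ be continuous on $\Omega=\{\pi_i(H):H\in\mathcal K,\ i\le N+1\}$. There are functions $\widetilde\Phi$, arbitrarily close to $\Phi$ uniformly on $\Omega$, with the following property.

Suppose that the state agrees with $H$ outside rows $e_3,e_4$, and that one of its rows equals a fixed constant $c_0>0$. For each $\delta\in(0,1]$, a sequence of shears writes $\delta^3\widetilde\Phi(\pi_i(H))$ into row $e_1$ of each token $i$ and leaves everything else unchanged. Its total strength is at most $C\delta$, where $C$ does not depend on $\delta$.

*Proof.* Let $E$ be the vector space of functions
$$
\pi_i(H)\mapsto\psi(H_i)+\sum_j\psi'(H_j),
$$
where $\psi,\psi'$ are one-hidden-layer ReLU networks, with biases, of the nonblank coordinates. Such networks are dense in the continuous functions on any compact set [24]. Hence $E$ separates the points of the compact set $\Omega$. It also contains the constants.

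By the Stone–Weierstrass theorem, the span of $\{\exp(\xi):\xi\in E\}$ is dense in $C(\Omega)$. Approximating the exponential by a piecewise linear function, we obtain an approximation $\widetilde\Phi$ that is a finite sum of terms $\pm\sigma(\xi)$ with $\xi\in E$.

For each term, perform the following shears. The constant row supplies the biases.

1. Add $\delta\psi'(H_i)$ to row $e_0$, using neurons.
2. Add $\delta$ times the sum of the entries of row $e_0$ to each entry of row $e_2$, using a head with constant scores. For (2.1), $c$ and $d$ select the constant row. For (2.2), $c=d=0$.
3. Add $\delta^2\psi(H_i)$ to row $e_2$, which now holds $\delta^2\xi$.
4. Add $\pm\delta\sigma(e_2^\top Z_i)$ to row $e_1$.
5. Undo 3, 2 and 1, in that order.

The net effect is to add $\pm\delta^3\sigma(\xi)$ to row $e_1$. The number of shears does not depend on $\delta$, and each has strength $O(\delta)$. ∎

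## D Proofs of main results in Section 3

### D.1 Proof of Theorem 3.1(i)

Let $\|Z\|,\|Z'\|\le r$, and put $S=Z^\top WZ$ and $S'=Z'^\top WZ'$. Then
$$
\|\sigma_A(S)\|_F\le r^2\|W\|_F,\qquad
\|\sigma_A(S)-\sigma_A(S')\|_F\le2r\|W\|_F\|Z-Z'\|_F.
$$
Write the $k$-th of the $2L$ sublayers as $Z\mapsto Z+G_k(Z)$, and let $A_k$ be its contribution to $\mathcal N$. Since $2\|V\|_F\|W\|_F\le|\theta|^2$, an attention sublayer satisfies
$$
\|G_k(Z)\|\le\tfrac14A_kr^3,\qquad
\|G_k(Z)-G_k(Z')\|_F\le\tfrac34A_kr^2\|Z-Z'\|_F.\tag{D.1}
$$
A feed-forward sublayer satisfies these bounds with right-hand sides $\frac14A_kr$ and $\frac14A_k\|Z-Z'\|_F$. Thus (D.1) holds for all sublayers when $r\ge1$. We may assume $r_0\ge1$, because every input has norm at least one.

Let $r(s)=(r_0^{-2}-s/2)^{-1/2}$ for $s\le A$, so that $r'=r^3/4$. Put $s_k=A_1+\dots+A_k$. Since $r$ is increasing,
$$
r(s_{k-1})+\tfrac14A_kr(s_{k-1})^3\le r(s_k).
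$$
By induction, the state after sublayer $k$ has norm at most $r(s_k)$. This gives the first bound. The Lipschitz constant is at most
$$
\prod_k\Big(1+\tfrac34A_kr(s_{k-1})^2\Big)\le\exp\Big(\int_0^A\tfrac34r(s)^2\,ds\Big)=\Big(\frac{r(A)}{r_0}\Big)^3,
$$
which gives the second. ∎

### D.2 Proof of Theorem 3.1(ii) and (iii)

Both parts follow from one statement.

**Proposition D.1 (Universality on a slab).** Let $v$ be a unit vector that vanishes on the blank rows. Let $u^\circ\in\mathbb R^{N+1}$ satisfy $A|u^\circ|^2>2$, with positive entries in the ReLU case. There is $\eta>0$ such that $\mathcal F_A$ is universal on every compact $\mathcal K\subset\mathcal X$ on which $|H^\top v-u^\circ|\le\eta$. The networks can be taken as in Lemma C.1(i).

*Proof.* Put $m=|u^\circ|^2$, and choose $\epsilon\in(0,1]$ with $\frac1{2m}+6\epsilon\le\frac A4$. Set
$$
k=\frac{\epsilon^2m}2,\qquad R=\max(1,4/k),\qquad t=\frac{1-(2R)^{-2}}{2m}.
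$$
Write $u=H^\top v$. At $u=u^\circ$ we have $(1-2t|u|^2)^{-1/2}=2R$. Choose $\eta$ so that $|u-u^\circ|\le\eta$ implies
$$
|u|^2\ge m/2,\qquad 2t|u|^2<1,\qquad R\le(1-2t|u|^2)^{-1/2}\le3R,
$$
and, in the ReLU case, that $u$ has positive entries. None of these choices involves the target.

Let $y$ be continuous and symmetric on $\mathcal K$.

**Step I: Store the target.** The function $y(H)/|u|^2$ is a continuous function of $\pi_{N+1}(H)$. Extend it to a continuous $\Phi$ on $\Omega$ by Tietze's theorem. Apply Lemma C.2, fixing $\delta$ so that the strength is at most $\epsilon$. Row $e_1$ now holds $\delta^3\widetilde\Phi$.

**Step II: Store a reference.** Two neurons, of total strength $2\epsilon$, write $\epsilon u_i=\epsilon\sigma(u_i)-\epsilon\sigma(-u_i)$ into row $e_2$.

**Step III: Approach the blow-up.** Apply the move with $a=tv$ and $b=c=d=v$. Its strength is $t<1/(2m)$. Only the $v$-components change, and $Z^\top v=gu$ for a scalar gain $g$ with
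$$
\dot g=t|u|^2g^3,\qquad g(0)=1.
$$
In the ReLU case the scores $g^2u_iu_j$ are positive, so the equation is the same for both activations. At time one, $g=(1-2t|u|^2)^{-1/2}\in[R,3R]$.

**Step IV: Raise and equalize the gain.** Let $r>6R$. Apply the move with
$$
a=\epsilon v,\qquad b=e_2-(\epsilon/r)v,\qquad c=d=v.
$$
Its strength is at most $2\epsilon$. Since $b^\top Z_j=\epsilon(1-g/r)u_j$, the gain now solves
$$
\dot g=\epsilon^2|u|^2g^2(1-g/r).
$$
Thus $g$ increases and stays below $r$.

While $g\le r/2$, we have $\frac d{ds}(1/g)\le-k/2$. Hence $g$ reaches $r/2$ before time $2/(kR)\le1/2$. From then on,
$$
\frac d{ds}(r-g)\le-\frac{kr}4(r-g).
$$
At time one, $0\le1-g/r\le e^{-kr/8}$ for every $H\in\mathcal K$.

**Step V: Multiply.** Apply the shear with $a=e_0/(\delta^3r^2)$, $b=c=v$ and $d=e_1$. For ReLU attention, follow it by the shear with $a$ and $d$ negated. The read-out is
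$$
(g/r)^2\,|u|^2\,\widetilde\Phi(\pi_{N+1}(H)).
$$
As $r\to\infty$, this converges uniformly to $|u|^2\widetilde\Phi$, which is as close to $y$ as we wish. The strength of this step is at most $2/(\delta^3r^2)$, which is below $\epsilon$ for large $r$.

The total strength is at most $\frac1{2m}+6\epsilon\le A/4$. Lemma C.1(i) completes the proof. ∎

For part (ii), let $v$ be a top left singular vector of $H^\circ$, and let $u^\circ=(H^\circ)^\top v$. Then $v$ vanishes on the blank rows, and $|u^\circ|=\|H^\circ\|$. The vector $u^\circ$ is a top eigenvector of the Gram matrix of the tokens. If that matrix has positive entries, the Perron–Frobenius theorem lets us take $u^\circ$ positive.

For part (iii), make the same choice for the matrix with $X=0$. Its Gram matrix $P^\top P$ has positive entries by Assumption 1. Now $v$ is supported on the positional rows, so $H^\top v=u^\circ$ on all of $\mathcal X$.

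Finally, neurons are used only in Steps I and II, while the row of ones is intact. A ReLU head whose value and key select that row acts as a neuron, with no greater strength. This proves the remark on networks without feed-forward layers. ∎

### D.3 Proof of Corollary 3.1

Continuous symmetric functions are dense among the symmetric functions in $L^2(\mu)$. Theorem 3.1(iii) therefore gives $\kappa(y)\le A_*$. The definitions give $Q^*(\lambda)\le\lambda\kappa(y)/2$, and the row of ones gives $\|P\|^2\ge N+1$.

Now suppose that $y$ satisfies the additional hypothesis. Let $A<A_*$, and choose $r_0>\|P\|$ with $Ar_0^2<2$. By Theorem 3.1(i) and the Arzelà–Ascoli theorem, every $L^2$-limit of $\mathcal F_A$ has a Lipschitz version on $\{\|H\|\le r_0\}$. Thus $y$ has distance $\Delta>0$ from $\mathcal F_A$, and
$$
Q^*(\lambda)\ge\min(\Delta^2/2,\ \lambda A/2).
$$
Letting $\lambda\to0$ and then $A\uparrow A_*$ proves both equalities.

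For in-context regression, suppose that a continuous function $G$ agrees with the target almost everywhere on $\{\|H\|\le r_0\}$, where $r_0>\|P\|$. By continuity, $G(H)=w^\top x_{N+1}$ for all $w,x_1,\dots,x_{N+1}$ in the open unit ball with $\|H\|<r_0$. Take $x_1=\dots=x_N=0$ and a small $x_{N+1}\ne0$. Then $H$ does not depend on $w$, while $w^\top x_{N+1}$ does. This is a contradiction. ∎

### D.4 Proof of Proposition 3.1

**Upper bound.** By the bounds in Section D.1, a block maps the ball of radius $r\ge1$ into the ball of radius $(1+A)^2r^3$, and is $(1+A)^2r^2$-Lipschitz there. Every network of depth $L$ is therefore $\exp(C3^L)$-Lipschitz on $\mathcal X$. Inputs that admit all labelings are $2\exp(-C3^L)$-separated. A volume bound gives the claim.

**Lower bound.** By the scaling in Lemma C.1(ii), a wide enough sublayer realizes $Z\mapsto Z+\sum g(Z)$, for neurons or for heads of type (2.1), at a cost of four times the total strength. Take $v$ as in the proof of Theorem 3.1(iii), put $m=\|P\|^2$, and choose $\epsilon\in(0,1]$ with $\frac1{2m}+4\epsilon\le\frac A4$.

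Take $n$ inputs whose query tokens have first data coordinates $1/n,2/n,\dots,1$. The piecewise linear interpolant of any labels $\pm1$ is a sum of neurons of total strength at most $6n^2$. The first block writes $\delta=\epsilon/(6n^2)$ times this interpolant into row $e_1$.

Let $u=Z^\top v$ denote the current value. A step with $a=\gamma v$ and $b=c=d=v$ multiplies $u$ by $1+\gamma|u|^2$. Multiplying repeatedly by $1+\alpha$ takes total strength at most
$$
\frac\alpha m\sum_{k\ge0}(1+\alpha)^{-2k}=\frac{(1+\alpha)^2}{m(2+\alpha)}\le\frac1{2m}+\epsilon
$$
for a small fixed $\alpha$. After a number $k_0$ of such steps, independent of $n$ and $L$,
$$
\ell_0:=\log|u|\ge1+\sum_{k\ge1}3^{-k}\log(2^k/\epsilon).
$$
Continue with steps of strength $\epsilon2^{-k}$ for $k=1,\dots,L-k_0-2$. The values $\ell_k$ of $\log|u|$ satisfy $\ell_k\ge3\ell_{k-1}-\log(2^k/\epsilon)$. Hence $\ell_k\ge3^k$.

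The last block multiplies as in Step V and outputs the labels exactly. Its strength is at most $2/(\delta|u|^2)$, which is below $\epsilon$ when $n\le\frac\epsilon4\exp(3^{L-k_0-2})$. ∎

## E Proofs of main results in Section 4

### E.1 Lower bounds in Theorem 4.1

Expand $W_OW_V$ and $W_2\sigma(W_1\,\cdot)$ over their inner index. Softmax forms convex combinations, so each sublayer changes token $i$ by
$$
\sum_m\gamma_m\xi_{mi}a_m,\qquad |a_m|=1,\quad\gamma_m\ge0,\quad|\xi_{mi}|\le\max_j|Z_j|.
$$
Here $a_m$ and $\gamma_m$ do not depend on the token or the input. By the inequality of arithmetic and geometric means, the $\gamma_m$ of all sublayers sum to at most $\mathcal N/4$.

In the normalized model we have $|\xi_{mi}|\le1$ instead. The read-out starts at zero, so $|F_\Theta|\le\mathcal N/4$.

Without normalization, we maintain a point $\zeta$ in the closed first quadrant of $\mathbb C$ such that every token satisfies
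$$
|Z_i-(e_0^\top Z_i)e_0|\le\operatorname{Re}\zeta,\qquad |e_0^\top Z_i|\le\operatorname{Im}\zeta.
$$
Initially $\zeta=B$. Define $\alpha_m\in[0,\pi/2]$ by $\sin\alpha_m=|e_0^\top a_m|$. Since $|\xi_{mi}|\le|\zeta|$, both inequalities hold after the sublayer with
$$
\zeta'=\zeta+|\zeta|\sum_m\gamma_me^{\mathrm i\alpha_m}.
$$
Both $\zeta$ and $\zeta'-\zeta$ lie in the first quadrant, so the modulus is at least $|\zeta|$ on the segment from $\zeta$ to $\zeta'$. Therefore
$$
|\log\zeta'-\log\zeta|\le\frac{|\zeta'-\zeta|}{|\zeta|}\le\sum_m\gamma_m.
$$
At the output, $\zeta=Be^\omega$ with $|\omega|\le\mathcal N/4$, and $|F_\Theta|\le B\operatorname{Im}e^\omega$. This proves
$$
\varphi(\|F_\Theta\|_\infty/B)\le\mathcal N(\Theta).
$$
A uniform bound passes to $L^2$-limits, so both lower bounds follow. ∎

### E.2 Upper bound in Theorem 4.1(i)

Let $A>\varphi(\|y\|_\infty/\beta)$. By approximation, we may assume that $y$ takes finitely many values, all bounded by $\|y\|_\infty$. Choose $\omega\in\mathbb C$ and then an integer $n$ with
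$$
\beta\operatorname{Im}e^\omega>\|y\|_\infty,\qquad 4n|e^{\omega/n}-1|<A.
$$

**Step I: Choose the value matrices.** Identify the plane spanned by $v$ and $e_0$ with $\mathbb C$, so that $v=1$ and $e_0=\mathrm i$. Put $\zeta_l=e^{l\omega/n}$. Let $V_l$ be the real matrix that sends $\zeta_{l-1}$ to $\zeta_l-\zeta_{l-1}$ and vanishes on $\zeta_{l-1}^\perp$. It has rank at most one and norm $|e^{\omega/n}-1|$.

For $q\in\mathbb R^{N+1}$, let $\Pi(q)$ be the column-stochastic matrix with $\Pi_{ji}\propto\exp(u_jq_i)$. Consider the updates
$$
Z\leftarrow Z+V_lZ\,\Pi(q),\qquad l=1,\dots,n.\tag{E.1}
$$
The projections of the tokens onto the plane start at the fixed points $u_i$ and evolve independently of the other coordinates. The read-out is thus a bounded continuous function $G(q)$ that does not depend on $H$.

**Step II: Find the range of $G$.** Take $q=(-\Lambda,\dots,-\Lambda,\pm\Lambda)$ and let $\Lambda\to\infty$. In the limit, the tokens with $u_i=-\beta$ attend only to one another and follow the path $-\beta\zeta_l$.

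With the plus sign, the query attends only to itself and follows $\beta\zeta_l$. With the minus sign, it attends to those tokens and follows $2\beta-\beta\zeta_l$. Hence $G(q)\to\pm\beta\operatorname{Im}e^\omega$.

Fix a large $\Lambda$. By the intermediate value theorem, there is a symmetric function $\tau$ with finitely many values such that
$$
G(-\Lambda,\dots,-\Lambda,\tau(H))=y(H).
$$
Replace $\tau$ by a continuous symmetric function that is close to it in probability. Since $G$ is bounded and continuous, the resulting $L^2$ error is arbitrarily small.

Define $\Phi(\pi_i(H))$ to be $\tau(H)$ for $i=N+1$, and $-\Lambda$ otherwise. This is well defined and continuous on $\Omega$, because the $v$-coordinate separates the query from the other tokens by a fixed gap.

**Step III: Produce the attention pattern.** Fix a small $\delta_0>0$. A neuron writes $\delta_0\sigma(u_i)$ into row $e_4$. A head with zero scores writes $\delta_0$ times the mean of that row into row $e_3$, which becomes a fixed positive constant.

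Lemma C.2 now writes $\delta^3\widetilde\Phi$ into row $e_1$, and two neurons write $\delta u_i$ into row $e_2$. Choosing first $\delta_0$ and then $\delta\le\delta_0$ small makes the total strength of this preparation arbitrarily small.

Finally, apply $n$ steps with value matrices $ab^\top=V_l$, key vector $c=e_2/\delta$ and query vector $d=e_1/\delta^3$. They do not alter rows $e_1$ and $e_2$, so they perform (E.1) with $q_i=\widetilde\Phi(\pi_i(H))$. As $G$ is uniformly continuous on bounded sets, the read-out is arbitrarily close to $y$ in $L^2(\mu)$.

The total strength is below $A/4$. By Lemma C.1(ii), these steps form a network with $\mathcal N\le A$ for all large $L$. ∎

### E.3 Upper bound in Theorem 4.1(ii)

Let $t>\|y\|_\infty$. Repeat Section E.2 with $n=1$ and $V_1=te_0v^\top$. Now $G(q)=t\sum_j\Pi_{j,N+1}(q)u_j$. Its limits in Step II are $\pm t$, and the strength of the last step is $t$. Lemma C.1(ii) holds unchanged when the units receive normalized tokens. It remains to check that normalization has a vanishing effect on Step III.

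All input tokens have length one. The first two steps therefore depend only on $u$, and row $e_3$ is still exactly a fixed positive constant. We use this constant for the biases.

The rest of the preparation changes only rows $e_0,e_2,e_1$. Divide these rows by $\delta,\delta^2,\delta^3$, respectively. In these variables, the procedure of Lemma C.2 is a finite list of continuous updates that does not depend on $\delta_0$ or $\delta$. By positive homogeneity, normalization only multiplies each term of an update by the normalizing factor of the token being read.

By induction along the list, the rescaled rows stay bounded and all normalizing factors tend to one, uniformly in $H$, as $\delta\le\delta_0\to0$. The rescaled rows therefore converge uniformly to their values without normalization.

After the keys are written, rows $e_0,e_1,e_2$ hold $o(\delta)$, $\delta^3(\widetilde\Phi+o(1))$ and $\delta(u+o(1))$. In the last step, the scores converge uniformly to $u_j\widetilde\Phi(\pi_i(H))$ and the values to $tu_je_0$. Thus $\kappa(y)\le4t$ for every $t>\|y\|_\infty$. ∎

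### E.4 Proof of Corollary 4.1

Theorem 4.1 applied to $y_t$ gives $Q^*(\lambda)\le J(t)$ for every $t$.

Conversely, take any network and put $t=\|F_\Theta\|_\infty$. Since $y_t$ is the pointwise projection of $y$ onto $[-t,t]$,
$$
(F_\Theta-y)^2\ge(y_t-y)^2+(F_\Theta-y_t)^2
$$
almost everywhere. Section E.1 gives $\mathcal N(\Theta)\ge\varphi(t)$, so
$$
\widehat Q(\Theta)\ge J(t)+\tfrac12\mathbb E_\mu(F_\Theta-y_t)^2.
$$
The function $J$ is continuous and tends to infinity. Hence $Q^*(\lambda)=\min J$.

Along a minimizing sequence, the levels $t$ stay bounded, $J(t)\to\min J$, and $F_\Theta-y_t\to0$ in $L^2(\mu)$. Any subsequence along which $t$ converges has the stated limit. ∎
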